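\documentclass[10pt]{article}

\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bS}{\mathcal{S}}
\newcommand{\bA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cond}{\,|\,}
\newcommand{\rmd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{Perturbational Complexity by Distribution Mismatch: An Elementary Proof of the Bounds for Reinforcement Learning in Reproducing Kernel Hilbert Space}
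\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long and Han proved that a single quantity, the perturbational complexity by distribution mismatch, controls reinforcement learning in a reproducing kernel Hilbert space from both sides. It bounds the error of every algorithm from below, and it bounds the errors of the fitted reward and fitted Q-iteration algorithms from above. We give a short, self-contained proof of this result. The difficult step is to pass from an empirical norm to a population norm, uniformly over a ball of functions. The original proof does this through convex duality and a kernel quadrature theorem, which in turn rests on an operator Bernstein inequality. We replace all three by one observation: the sum of the positive eigenvalues of an explicit operator shrinks, in expectation, by a fixed factor with each new block of samples. This follows from the spectral theorem and the Cauchy--Schwarz inequality. The assumptions, algorithms, sample sizes and logarithmic factors are unchanged. The constants become explicit, and the factor $H^3$ for fitted Q-iteration with horizon $H$ becomes $H^2$.
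\end{abstract}

\section{Introduction}

A reinforcement learning (RL) algorithm fits functions under a sampling distribution $\nu$, but its output is judged under the distributions that policies generate. Long and Han \cite{LH} measure the cost of this mismatch by asking how large the mean of a function can be under such a distribution, given that the function lies in the unit ball of a reproducing kernel Hilbert space (RKHS) and has $L^2(\nu)$-norm at most $\epsilon$. Optimizing over the way of sampling gives their \textit{perturbational complexity by distribution mismatch} $\Delta_\cM(\epsilon)$ of a family $\cM$ of Markov decision processes (MDPs).

Their main result \cite[Theorems 1--4]{LH} has two halves. Every algorithm that makes $n$ queries has worst-case error at least $\Delta_\cM(n^{-1/2})/12$. Conversely, two least squares algorithms that make $O(Hn^2)$ queries have error at most $\Delta_\cM(n^{-1/2})$, up to a power of the horizon $H$ and the square root of a logarithm.

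The first half is a two-point testing argument. Most of the work lies in the second half, where one must show that a function that is small on the sample is small in $L^2(\nu)$. The sample consists of $n$ independent blocks, the $n$ points within a block may be arbitrarily dependent, and nothing is assumed about the eigenvalues of the kernel. Comparisons of this kind are usually derived from matrix concentration inequalities, which raises the following question:

\medskip
\emph{Can the upper bounds be proved directly, with no matrix concentration inequality and no loss in the rate or the confidence level?}
\medskip

We show that they can. Let $K_i$ be the empirical covariance operator of the $i$-th block and let $K$ be its mean. For $t\in(0,1)$, consider the sum of the positive eigenvalues of
\[
K-t(I+K_1+\dots+K_m).
\]
It measures how much of $K$ the first $m$ blocks have failed to cover. It starts below $1$, and each new block removes at least a fraction $t$ of it on average. After $n$ blocks it is negligible once $t$ is a suitable multiple of $(\log n)/n$.

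\bigskip
\noindent\textbf{Our Contribution}
\begin{enumerate}
\item We prove the contraction just described (Lemma \ref{lem:cover}). The proof takes a few lines and works directly in infinite dimension. This is the new ingredient.
\item We combine it with one Gaussian integral (Lemma \ref{lem:noise}) to recover the regression estimate behind both upper bounds (Proposition \ref{prop:reg}).
\item We deduce all of \cite[Theorems 1--4]{LH} (Theorems \ref{thm:lower}--\ref{thm:unknown} below). Apart from basic probability and Hilbert space theory, we quote only Pinsker's inequality and Hoeffding's lemma.
\end{enumerate}

\noindent\textbf{Related Literature}
The setting, the algorithms and the theorems are due to Long and Han \cite{LH}; see also their survey \cite{LHsurvey}. Our lower bound argument is theirs, written once for both cases. Their upper bounds use Bach's theorem on kernel quadrature and random features \cite[Proposition 1]{Bach}. That theorem depends on a dimension-free operator Bernstein inequality, of the kind developed in \cite{HKZ,Minsker} from the matrix Laplace transform method \cite{AW,Tropp12}.

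Several works avoid that method in related problems. Mourtada and Rosasco \cite{MR} are the closest in aim. They analyze ridge regression by exchangeability and operator convexity, and obtain bounds in expectation. The lower tail bounds in \cite{SV,Oliveira} assume that higher moments of one-dimensional marginals are controlled by second moments, which is not available here. Tropp gives an elementary bound on the expected norm of a sum of random matrices \cite{Tropp16} and a Gaussian comparison for its minimum eigenvalue \cite{Tropp26}, both in finite dimension.

To our knowledge Lemma \ref{lem:cover} is new, but two ideas in its proof have precedents. Srivastava and Vershynin \cite{SV} also follow a spectral potential one sample at a time, using a resolvent barrier. Splitting an eigenvector along a projection and its complement is the device used by Nussbaum and Szko{\l}a \cite[Section 3]{NS} in quantum hypothesis testing. The remaining ingredients are known. Lemma \ref{lem:noise} is the method of mixtures \cite{PKL,APS}, with the Gaussian shift familiar from PAC-Bayesian analysis \cite{Catoni}. The saving of a factor $H$ comes from the telescoping argument of Xie and Jiang \cite[Theorem 2]{XJ}; see \cite{DJL} for a finite-horizon version.

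\bigskip
\noindent\textbf{Notation}: We write $[H]=\{1,\dots,H\}$, and $\mathcal{L}(\cdot)$ for the law of a random variable. On a Hilbert space, $e\otimes e$ is the operator $f\mapsto\langle e,f\rangle e$, and $X\preceq Y$ means that $Y-X$ is positive semi-definite. If $X+tI$ is compact and self-adjoint for some $t>0$, then $X$ has an orthonormal eigenbasis with finitely many positive eigenvalues. Their sum, with multiplicity, is denoted by $\tr X_+$.

A random variable $\varepsilon$ is $\sigma$-subgaussian if $\EE e^{u\varepsilon}\le e^{\sigma^2u^2/2}$ for all $u\in\bR$. Hoeffding's lemma \cite{Hoeffding} states that $Y-\EE Y$ is $\sigma$-subgaussian whenever $|Y|\le\sigma$. Pinsker's inequality \cite[Lemma 2.5]{Tsybakov} states that $|\bP_0(E)-\bP_1(E)|^2\le\frac12\mathrm{KL}(\bP_0\,\|\,\bP_1)$ for every event $E$, where $\mathrm{KL}(\bP_0\,\|\,\bP_1)=\EE_0\log(\mathrm{d}\bP_0/\mathrm{d}\bP_1)$.

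\section{Preliminary}

\subsection{Markov Decision Process}

An episodic MDP is a tuple $M=(\bS,\bA,H,P,r,\mu)$. The state space $\bS$ and the action space $\bA$ are subsets of Euclidean spaces, and $\bA$ is compact. A policy $\pi$ generates a trajectory by
\[
S_1\sim\mu,\qquad A_h\sim\pi_h(\,\cdot\cond S_h),\qquad S_{h+1}\sim P(\,\cdot\cond h,S_h,A_h).
\]
We write $z=(s,a)$ for a state-action pair and $r_h(z)$ for the mean reward at step $h$. Let $\rho_{h,P,\pi,\mu}$ be the law of $(S_h,A_h)$, and let $\Pi(P,\mu)$ be the collection of these laws over all $h\in[H]$ and all $\pi$. The value of $\pi$ and the optimal value are
\[
J(M,\pi)=\sum_{h=1}^H\int r_h\rmd\rho_{h,P,\pi,\mu},\qquad J^*(M)=\sup_\pi J(M,\pi).
\]
As in \cite{LH}, optimal policies are assumed to exist, and all choices made by an algorithm are understood to be measurable.

\subsection{Reproducing Kernel Hilbert Space (RKHS)}

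Let $k$ be a continuous positive definite kernel on $\bS\times\bA$. Its RKHS $\cH_k$ is a separable Hilbert space of continuous functions, with norm $\|\cdot\|_k$. The functions $k_z=k(z,\cdot)$ satisfy $f(z)=\langle f,k_z\rangle_k$ and $\|k_z\|_k^2=k(z,z)$. In particular, $|f(z)|\le\|f\|_k$ whenever $k(z,z)\le1$.

\section{Problem Setup}

Let $\cB$ be a Banach space continuously embedded in the bounded continuous functions on $\bS\times\bA$. The family $\cM=\{M_\theta:\theta\in\Theta\}$ has common $\bS,\bA,H,\mu$. It consists of all pairs $(P_\theta,r_\theta)$ in which the transition belongs to a given arbitrary set and the reward satisfies $\|r_{\theta,h}\|_\cB\le1$ for every $h$. The transition is \emph{known} if the given set has one element. We abbreviate $\Pi_\theta=\Pi(P_\theta,\mu)$.

\subsection{General Algorithm}

A query $(h,z)$ to the simulator returns a next state drawn from $P_\theta(\,\cdot\cond h,z)$ and a reward drawn from $\mathcal{N}(r_{\theta,h}(z),1)$. The two draws use fresh, independent randomness.

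An \emph{algorithm} $\xi\in\Xi_n$ makes $n$ queries $(h_i,z_i)$, each determined by a private random seed and the earlier answers. It then outputs an estimate $J_n^{\theta,\xi}$ of $J^*(M_\theta)$, computed from the seed and all the answers. A \emph{sampler} $\bar\xi\in\bar\Xi_n$ makes $n$ queries in the same way, but sees only the next states. Its average query distribution on $M_\theta$ is
\[
\nu^{\theta,\bar\xi}=\frac1n\sum_{i=1}^n\mathcal{L}(z_i).
\]

\subsection{Perturbational Complexity by Distribution Mismatch}

\begin{defn}[\cite{LH}]
For a set $\Pi$ of probability distributions on $\bS\times\bA$, let $\|g\|_\Pi=\sup_{\rho\in\Pi}|\int g\rmd\rho|$. The \emph{perturbation response} is
\[
\cR(\Pi,\cB,\epsilon,\nu)=\sup\big\{\|g\|_\Pi:\ \|g\|_\cB\le1,\ \|g\|_{L^2(\nu)}\le\epsilon\big\}.
\]
The \emph{perturbational complexity} at scale $n^{-1/2}$ is
\begin{align}
\Delta_\cM(n^{-1/2})&=\inf_{\nu}\ \cR(\Pi(P_0,\mu),\cB,n^{-1/2},\nu)&&\text{for a known transition $P_0$,}\label{eq:delta1}\\
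\Delta_\cM(n^{-1/2})&=\inf_{\bar\xi\in\bar\Xi_n}\sup_{\theta\in\Theta}\ \cR(\Pi_\theta,\cB,n^{-1/2},\nu^{\theta,\bar\xi})&&\text{for an unknown transition.}\label{eq:delta2}
\end{align}
In \eqref{eq:delta1}, $\nu$ ranges over all probability distributions on $\bS\times\bA$.
\end{defn}

\section{Lower Bound}

One argument covers known and unknown transitions.

\begin{thm}[{\cite[Theorems 1 and 2]{LH}}]\label{thm:lower}
Let $\Delta=\Delta_\cM(n^{-1/2})$. In both cases, every $\xi\in\Xi_n$ satisfies
\[
\sup_{\theta\in\Theta}\bP\Big(|J_n^{\theta,\xi}-J^*(M_\theta)|\ge\frac\Delta3\Big)\ge\frac14,
\qquad\text{and hence}\qquad
\sup_{\theta\in\Theta}\EE|J_n^{\theta,\xi}-J^*(M_\theta)|\ge\frac{\Delta}{12}.
\]
\end{thm}

\begin{proof}
We may assume $\Delta>0$. Let $\bar\xi$ be the sampler that runs $\xi$ and supplies it with independent standard normal variables in place of the rewards. Under either definition, $\sup_\theta\cR(\Pi_\theta,\cB,n^{-1/2},\nu^{\theta,\bar\xi})\ge\Delta$. Changing the sign of $g$ if necessary, we therefore find $\theta$, $h^*$, $\pi$ and $g$ with
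\[
\|g\|_\cB\le1,\qquad \int g^2\rmd\nu^{\theta,\bar\xi}\le\frac1n,\qquad \int g\rmd\rho_{h^*,P_\theta,\pi,\mu}>\frac{2\Delta}3 .
\]
Let $M^0,M^1\in\cM$ both have transition $P_\theta$. All mean rewards vanish, except that $M^1$ has mean reward $g$ at step $h^*$. Then $J^*(M^0)=0$ and $J^*(M^1)>2\Delta/3$.

Let $\bP_0$ and $\bP_1$ be the joint laws of the seed and the answers when $\xi$ runs on $M^0$ and $M^1$. Given the past, they differ only in the mean of the $i$-th observed reward $y_i$, which is $0$ or $m_i=g(z_i)\mathbf{1}_{h_i=h^*}$. Under $\bP_0$, the variable $y_i$ is centered and independent of $m_i$, and the queries are distributed as those of $\bar\xi$. Hence
\[
\mathrm{KL}(\bP_0\,\|\,\bP_1)=\EE_0\sum_{i=1}^n\Big(\frac{m_i^2}2-m_iy_i\Big)\le\frac n2\int g^2\rmd\nu^{\theta,\bar\xi}\le\frac12 .
\]
Let $E$ be the event that the output is at least $\Delta/3$. Pinsker's inequality gives $\bP_0(E)+\bP_1(E^c)\ge1/2$, so one of the two terms is at least $1/4$. The error is at least $\Delta/3$ on $E$ for $M^0$, and on $E^c$ for $M^1$.
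\end{proof}

\section{Upper Bound}

Throughout this section, as in \cite{LH}, we assume
\[
\cB=\cH_k,\qquad \sup_{z\in\bS\times\bA}k(z,z)\le1 .
\]

\subsection{The Case of Known Transition}

Algorithm \ref{alg:reward} estimates each reward by least squares and then plans with the estimates.

\begin{algorithm}[ht]
\caption{Fitted Reward Algorithm \cite{LH}}\label{alg:reward}
\KwIn{a distribution $\nu$ on $\bS\times\bA$}
Draw $z_{ij}$, $i,j\in[n]$, independently from $\nu$\;
\For{$h=1,\dots,H$}{
Query each $(h,z_{ij})$, and let $y_{ij}$ be the observed reward\;
Let $\hat r_h$ minimize $\sum_{i,j}[g(z_{ij})-y_{ij}]^2$ over $\|g\|_k\le1$\;
}
\KwOut{an optimal policy $\hat\pi$ of $(\bS,\bA,H,P_0,\hat r,\mu)$}
\end{algorithm}

\begin{thm}[{cf.\ \cite[Theorem 3]{LH}}]\label{thm:known}
Suppose that the transition is known, and run Algorithm \ref{alg:reward} with a minimizer $\nu$ of \eqref{eq:delta1}. For every $\theta\in\Theta$ and $p\in(0,1)$, with probability at least $1-p$,
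\[
0\le J^*(M_\theta)-J(M_\theta,\hat\pi)\le 8H\,\Delta_\cM(n^{-1/2})\sqrt{1+\log(nH/p)} .
\]
\end{thm}

We prepare the proof with two lemmas. The first deals with the sample points, and the second with the noise.

\begin{lem}\label{lem:cover}
Let $K_1,\dots,K_n$ be i.i.d.\ positive semi-definite operators on a separable Hilbert space, with $\tr K_i\le1$ and mean $K$. For every $t\in(0,1)$,
\[
\EE\tr\Big(K-tI-t\sum_{i=1}^nK_i\Big)_+\le(1-t)^n .
\]
\end{lem}

\begin{proof}
Put $X_m=K-tI-t\sum_{i\le m}K_i$ and $\Phi_m=\tr(X_m)_+$. Since $\Phi_0\le\tr K\le1$, it suffices to fix $K_1,\dots,K_m$ and show that $\EE\Phi_{m+1}\le(1-t)\Phi_m$, where the expectation is over $K_{m+1}$.

Let $\lambda_1,\dots,\lambda_d$ be the positive eigenvalues of $X_m$, with orthonormal eigenvectors $e_1,\dots,e_d$. Let $U$ be the orthogonal projection onto the span of the eigenvectors of $X_{m+1}$ with positive eigenvalues. Write $|f|=\langle f,K_{m+1}f\rangle^{1/2}$. This is a seminorm, and $|f|\le\|f\|$. We have
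\[
\Phi_{m+1}=\tr(UX_mU)-t\tr(UK_{m+1}U)\le\sum_{j=1}^d\big(\lambda_j\|Ue_j\|^2-t|Ue_j|^2\big),
\]
because $X_m\preceq\sum_j\lambda_je_j\otimes e_j$, and because the trace of $UK_{m+1}U\succeq0$ is at least the sum of its diagonal entries at $e_1,\dots,e_d$. Subtracting from $\Phi_m=\sum_j\lambda_j$ gives
\begin{equation}\label{eq:drop}
\Phi_m-\Phi_{m+1}\ge\sum_{j=1}^d\big(\lambda_j\|e_j-Ue_j\|^2+t|Ue_j|^2\big)\ge\sum_{j=1}^d\frac{t\lambda_j}{\lambda_j+t}\,|e_j|^2 .
\end{equation}
The last step uses $|e_j|\le\|e_j-Ue_j\|+|Ue_j|$ and the Cauchy--Schwarz inequality $(a+b)^2\le(\lambda^{-1}+t^{-1})(\lambda a^2+tb^2)$.

Finally, $K\succeq X_m+tI$, so $\EE|e_j|^2=\langle e_j,Ke_j\rangle\ge\lambda_j+t$. The right side of \eqref{eq:drop} thus has mean at least $t\Phi_m$.
\end{proof}

\begin{lem}\label{lem:noise}
Fix points $z_{ij}$, $i,j\in[n]$, and let $\varepsilon_{ij}$ be independent and $1$-subgaussian. With probability at least $1-e^{-n}$, every $f\in\cH_k$ satisfies
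\[
\ell(f):=\sum_{i,j}\Big[\varepsilon_{ij}f(z_{ij})-\frac12f(z_{ij})^2\Big]\le\frac n2\big(\|f\|_k^2+3\big).
\]
\end{lem}

\begin{proof}
Orthogonal projection onto the finite-dimensional space $W=\operatorname{span}\{k_{z_{ij}}\}$ preserves $\ell(f)$ and does not increase $\|f\|_k$, so we need only consider $f\in W$. Let $\gamma$ be the Gaussian distribution on $W$ with density proportional to $\exp(-n\|g\|_k^2/2)$, and set $Z=\int e^{\ell(g)}\rmd\gamma(g)$. Since $\EE e^{\ell(g)}\le1$ for each $g$, Markov's inequality gives $Z\le e^n$ with probability at least $1-e^{-n}$.

Under $\gamma$, each of the $n^2$ values $g(z_{ij})$ has mean zero and variance $k(z_{ij},z_{ij})/n\le1/n$. Translating the integration variable by $f$ and applying Jensen's inequality, we obtain
\[
\log Z=\log\int\exp\Big(\ell(f+g)-n\langle f,g\rangle_k-\frac n2\|f\|_k^2\Big)\rmd\gamma(g)\ge\ell(f)-\frac n2-\frac n2\|f\|_k^2 .\qedhere
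\]
\end{proof}

Together the lemmas give the regression estimate of \cite[Lemma 1]{LH}. We allow dependence within blocks and a random target, since both occur in fitted Q-iteration.

\begin{prop}\label{prop:reg}
Let the blocks $(z_{i1},\dots,z_{in})$, $i\in[n]$, be i.i.d., and put $\nu=\frac1n\sum_j\mathcal{L}(z_{1j})$. Let $\mathcal{F}$ be a $\sigma$-field that determines all the $z_{ij}$ and a function $g^*$ with $\|g^*\|_k\le1$. Suppose that $y_{ij}=g^*(z_{ij})+\varepsilon_{ij}$, where, given $\mathcal{F}$, the $\varepsilon_{ij}$ are independent and $1$-subgaussian. Let $\hat g$ minimize $\sum_{i,j}[g(z_{ij})-y_{ij}]^2$ over $\|g\|_k\le1$. For $p\in(0,1)$ and $L=1+\log(n/p)$, with probability at least $1-p$,
\[
\|\hat g-g^*\|_{L^2(\nu)}\le4\sqrt{L/n}
\qquad\text{and}\qquad
\|\hat g-g^*\|_\Pi\le4\sqrt L\;\cR(\Pi,\cH_k,n^{-1/2},\nu)\ \text{ for every }\Pi .
\]
\end{prop}

\begin{proof}
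Put $f=\hat g-g^*$ and $t=L/n$. Since $\|f\|_k\le2$, the second bound follows from the first by applying the definition of $\cR$ to $f/(4\sqrt L)$. The first bound is trivial if $t\ge1$, so assume $t<1$.

The unit ball is convex, so the objective has nonnegative derivative at $\hat g$ in the direction $g^*-\hat g$. This says that $\sum f(z_{ij})^2\le\sum\varepsilon_{ij}f(z_{ij})$. By Lemma \ref{lem:noise}, applied given $\mathcal{F}$, outside an event of probability at most $e^{-n}$ we have
\[
\sum_{i,j}f(z_{ij})^2\le2\ell(f)\le7n .
\]
Now let $K_i=\frac1n\sum_jk_{z_{ij}}\otimes k_{z_{ij}}$. These operators are i.i.d.\ with trace at most $1$, and their mean satisfies $\langle g,Kg\rangle_k=\|g\|_{L^2(\nu)}^2$ for all $g\in\cH_k$. By Lemma \ref{lem:cover} and Markov's inequality, outside an event of probability at most $e^{-nt}/t$, every eigenvalue of $K-tI-t\sum_iK_i$ is at most $t$. Outside both events,
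\[
\|f\|_{L^2(\nu)}^2\le2t\|f\|_k^2+\frac tn\sum_{i,j}f(z_{ij})^2\le15t .
\]
As $1\le L<n$, each of the two exceptional probabilities is at most $ne^{-L}=p/e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:known}]
Let $\hat M$ be obtained from $M_\theta$ by replacing its reward with any bounded reward $\hat r$. The value of each policy changes by at most $\sum_h\|\hat r_h-r_{\theta,h}\|_{\Pi_\theta}$. Hence any optimal policy $\hat\pi$ of $\hat M$ satisfies
\begin{equation}\label{eq:plan}
J^*(M_\theta)-J(M_\theta,\hat\pi)\le2\sum_{h=1}^H\|\hat r_h-r_{\theta,h}\|_{\Pi_\theta}.
\end{equation}
For the fitted rewards, apply Proposition \ref{prop:reg} at each step, with $p/H$ in place of $p$. With probability at least $1-p$, every term of the sum is at most $4\Delta_\cM(n^{-1/2})\sqrt{1+\log(nH/p)}$.
\end{proof}

\subsection{The Case of Unknown Transition}

The Bellman optimality operator of $M_\theta$ is
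\[
(\cT_h^\theta g)(z)=r_{\theta,h}(z)+\EE_{s'\sim P_\theta(\cdot\cond h,z)}\max_{a\in\bA}g(s',a).
\]
Following \cite{LH}, we assume that it maps $\cH_k$ into itself, with
\begin{equation}\label{eq:bellman}
\|\cT_h^\theta g\|_k\le\|g\|_k+1\qquad\text{for all }g\in\cH_k,\ h\in[H],\ \theta\in\Theta .
\end{equation}

\begin{algorithm}[ht]
\caption{Fitted Q-Iteration Algorithm \cite{LH}}\label{alg:Q}
\KwIn{a sampler $\bar\xi\in\bar\Xi_n$}
Run $\bar\xi$ independently $n$ times, and let $z_{i1},\dots,z_{in}$ be the pairs queried in run $i$\;
Set $Q_{H+1}=0$ and $V_{H+1}=0$\;
\For{$h=H,\dots,1$}{
Query each $(h,z_{ij})$ to get a reward $r_{ij}$ and a next state $s'_{ij}$, and set $y_{ij}=r_{ij}+V_{h+1}(s'_{ij})$\;
Let $Q_h$ minimize $\sum_{i,j}[g(z_{ij})-y_{ij}]^2$ over $\|g\|_k\le H-h+1$\;
Set $V_h(s)=\max_{a\in\bA}Q_h(s,a)$\;
}
\KwOut{a policy $\hat\pi$ that is greedy for $(Q_h)_{h\in[H]}$}
\end{algorithm}

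\begin{thm}[{cf.\ \cite[Theorem 4]{LH}}]\label{thm:unknown}
Assume \eqref{eq:bellman}, and run Algorithm \ref{alg:Q} with a minimizer $\bar\xi$ of \eqref{eq:delta2}. For every $\theta\in\Theta$ and $p\in(0,1)$, with probability at least $1-p$,
\[
0\le J^*(M_\theta)-J(M_\theta,\hat\pi)\le4H(H+1)\,\Delta_\cM(n^{-1/2})\sqrt{1+\log(nH/p)} .
\]
\end{thm}

\begin{rem}
The corresponding factor in \cite{LH} is $CH^3$. As there, we have stated the upper bounds for exact minimizers, but the proofs do not need the infima to be attained. For an arbitrary input $\nu$ or $\bar\xi$, they give the same bounds with $\cR(\Pi_\theta,\cH_k,n^{-1/2},\nu)$ or $\cR(\Pi_\theta,\cH_k,n^{-1/2},\nu^{\theta,\bar\xi})$ in place of $\Delta_\cM(n^{-1/2})$.
\end{rem}

\begin{proof}
Let $\hat M$ have the true transition $P_\theta$ and the reward
\[
\hat r_h=r_{\theta,h}+Q_h-\cT_h^\theta Q_{h+1}.
\]
For any policy $\pi$, with $\EE_\pi$ denoting the expectation over its trajectory,
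\[
J(\hat M,\pi)=\EE_\pi\sum_{h=1}^H\big[Q_h(S_h,A_h)-V_{h+1}(S_{h+1})\big]
=\int V_1\rmd\mu-\EE_\pi\sum_{h=1}^H\big[V_h(S_h)-Q_h(S_h,A_h)\big].
\]
The last sum is nonnegative, and it vanishes for a greedy policy. So $\hat\pi$ is optimal for $\hat M$, and \eqref{eq:plan} gives
\begin{equation}\label{eq:residual}
J^*(M_\theta)-J(M_\theta,\hat\pi)\le2\sum_{h=1}^H\|Q_h-\cT_h^\theta Q_{h+1}\|_{\Pi_\theta}.
\end{equation}

Fix $h$ and put $b=H-h+1$. Let $\mathcal{F}$ be generated by everything drawn before iteration $h$ begins. It determines the $z_{ij}$ and the target $\cT_h^\theta Q_{h+1}$, whose norm is at most $b$ by \eqref{eq:bellman}. Given $\mathcal{F}$, the errors $y_{ij}-(\cT_h^\theta Q_{h+1})(z_{ij})$ are independent. Each is the sum of a standard normal variable and the independent term $V_{h+1}(s'_{ij})-\EE[V_{h+1}(s'_{ij})\cond\mathcal{F}]$. Since $|V_{h+1}|\le b-1$ and $1+(b-1)^2\le b^2$, Hoeffding's lemma shows that the errors are $b$-subgaussian.

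After division by $b$, Proposition \ref{prop:reg} applies with $\nu=\nu^{\theta,\bar\xi}$. Thus, with probability at least $1-p/H$,
\[
\|Q_h-\cT_h^\theta Q_{h+1}\|_{\Pi_\theta}\le4(H-h+1)\,\Delta_\cM(n^{-1/2})\sqrt{1+\log(nH/p)} .
\]
A union bound over $h$ and \eqref{eq:residual} finish the proof.
\end{proof}

\section{Discussion on the Proof}

\noindent\textbf{What has been removed.} The proof of \cite[Lemma 1]{LH} bounds the noise by a concentration theorem for anisotropic random vectors \cite[Theorem 6.3.2]{Vershynin}, a consequence of the Hanson--Wright inequality. It then converts the comparison of norms into a quadrature problem, using a dual formula obtained from the Hahn--Banach and Fenchel--Rockafellar theorems. Finally, it builds random features from a Mercer expansion and applies \cite[Proposition 1]{Bach} to each of the $n$ marginals of a block. Lemmas \ref{lem:cover} and \ref{lem:noise} replace this whole chain, including the results it quotes.

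\medskip
\noindent\textbf{Comparison with a direct use of matrix concentration.} One can shorten the original argument by applying an operator Bernstein inequality \cite{HKZ,Minsker} to suitably normalized versions of the $K_i$. This moves the difficulty into the quoted inequality. Its standard proof needs Lieb's concavity theorem or the Golden--Thompson inequality, a bound on matrix moment generating functions, and a further argument to remove the dimension. With $\hat K=\frac1n\sum_iK_i$ and $L=1+\log(n/p)$, that route and ours give, respectively,
\[
K\preceq C\Big(\hat K+\frac LnI\Big)\qquad\text{and}\qquad K\preceq L\Big(\hat K+\frac2nI\Big).
\]
Our comparison is weaker by a logarithmic factor in front of $\hat K$. This costs nothing here, because Lemma \ref{lem:noise} bounds the empirical squared error by $7/n$, with no logarithm.

\medskip
\noindent\textbf{The coupon collector.} Lemma \ref{lem:cover} extends a familiar computation. Let $K_i=v_i\otimes v_i$, where $v_i$ is uniform on an orthonormal basis of $\bR^d$, and take $1/(2d)\le t<1/d$. Then $\Phi_m$ equals $1/d-t$ times the number of basis vectors not yet seen, so $\EE\Phi_m=(1-1/d)^m\Phi_0$. As $t\uparrow1/d$, this matches the contraction factor $1-t$ in the proof.

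\section{Conclusions and Future Works}

The lower and upper bounds of Long and Han follow from a two-point test, a contracting sum of eigenvalues, a Gaussian integral and a telescoping sum. Two limitations of the original result remain. The lower bound concerns $n$ queries while the upper bounds use order $Hn^2$, and the upper bound for unknown transitions requires \eqref{eq:bellman}. Since Lemma \ref{lem:cover} involves no MDP structure, it may also shorten other arguments in which only a one-sided covariance comparison is needed.

\end{document}
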